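\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem*{theoremA}{Theorem A}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\rE}{\mathrm{E}}
\newcommand{\rP}{\mathrm{P}}
\newcommand{\rV}{\mathrm{Var}}
\newcommand{\rC}{\mathrm{Cov}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Uniform Remainder Bounds and Cumulant Expansions\\ in the Multinomial Allocation Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $n$ balls be thrown independently into $N$ boxes with arbitrary probabilities. We prove that the covariance of the numbers of boxes holding exactly $r$ and exactly $t$ balls always differs by less than $8$ from the approximation of Kolchin, Sevastyanov, and Chistyakov. For occupancy levels adding up to at most $n/2$, we also expand every joint cumulant of the occupancy counts to any order in $1/n$. The remainder is bounded in terms of the load of a random box, with constants depending only on the two orders, and the resulting exponent of the occupancy level is optimal.
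\end{abstract}

\section{Introduction}

Occupancy counts are among the oldest objects of combinatorial probability \cite{BHJ,KSC}. In the \textit{multinomial allocation model}, each of $n\ge1$ balls independently chooses box $k$ with probability $q_k$, where $q_1\ge\dots\ge q_N>0$ and $\sum_kq_k=1$. Let $Z_k$ be the number of balls in box $k$, and put
\[
\hat N_r=\sum_{k=1}^N1_{\{Z_k=r\}},\qquad \hat q_r=\hat N_r/N,\qquad x_k=nq_k .
\]
Following Sagitov \cite{S}, we describe the model by the \textit{random box load} $\xi$, the value of $x_k$ at a uniformly chosen index $k$. Its mean is $\alpha=n/N$ and its largest value is $\beta=nq_1$. With $p_r(x)=x^re^{-x}/r!$, define the remainders $R(r)$ and $S(r,t)$ by
\begin{align}
\rE[\hat q_r]&=\rE[p_r(\xi)]+(2n)^{-1}\rE[p_r(\xi)(r-(\xi-r)^2)]+n^{-2}R(r),\label{defR}\\
\rC[\hat q_r,\hat q_t]&=n^{-1}\alpha\rE[1_{\{r=t\}}p_r(\xi)-p_r(\xi)p_t(\xi)]\nonumber\\
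&\quad-n^{-1}\rE[p_r(\xi)(\xi-r)]\,\rE[p_t(\xi)(\xi-t)]+n^{-2}S(r,t).\label{defS}
\end{align}
By \cite[Ch.~III.1, Theorem 5]{KSC}, $S(r,t)=O(1)$ for fixed $r,t$ in the central region $0<C_1\le\alpha\le\beta\le C_2$. The revised version of \cite{S} goes outside this region. In our notation its bounds read as follows.

\begin{theoremA}[\cite{S}]
If $q_1\le 1/2-\epsilon$ with $\epsilon>0$, and $r+t\le n$, then for some $c=c(r,t,\epsilon)$,
\[
|R(r)|\le c\beta^r,\qquad |S(r,t)|\le c\big(\beta^r+\beta^t+(1+\alpha)\beta^{r+t}+1_{\{r=t\}}\alpha\beta^r\big).
\]
If $q_1\le1/4$, then $|R(0)|<11$ and $|S(0,0)|<31+4\alpha$.
\end{theoremA}

The other closely related result is due to Hwang and Janson \cite[Theorem 2.3]{HJ}. It concerns empty boxes and states that $|S(0,0)|\le C\alpha^2$ in every model, with an unspecified absolute constant. For the mean alone, expansions of every order are instances of the classical Poisson--Charlier expansion, see \cite{BHJ,ZH}. Normal and Edgeworth approximations for the distribution of the counts can be found in \cite{BG,M}.

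We improve Theorem A in two steps. Theorem~\ref{t1} removes the condition on $q_1$ and the growth in $\beta$, and its constants are numerical. In particular, it extends the Hwang--Janson bound to all pairs $(r,t)$, with the single constant $8$. Theorem~\ref{t2} extends \eqref{defR} and \eqref{defS} to all joint cumulants and all orders of accuracy. It holds for arbitrary box probabilities, provided the occupancy levels add up to at most $n/2$.

\section{Main results}

Our bounds use the weights
\[
\omega_r(x)=\sqrt r+|x-r|,\qquad \Omega_l(r)=\rE\big[p_r(\xi)\,\omega_r(\xi)(1+\omega_r(\xi))^l\big].
\]
By Lemma~\ref{Lw} below, in every model
\begin{equation}\label{Om}
\Omega_l(r)\le C_l(1+r)^{l/2}\min\Big\{1,\frac{\alpha}{1+r}\Big\},\qquad \Omega_l(r)\le C_{l,r}\min\{1,\beta\}^r ,
\end{equation}
with constants depending only on their subscripts.

\begin{theorem}\label{t1}
For all $n$, $N$, and $q_1,\dots,q_N$,
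\begin{align}
|R(r)|&\le\frac{n^2}{2(n-r)^2}\,\rE\big[p_r(\xi)\,\omega_r(\xi)^3(1+\omega_r(\xi))\big],&&0\le r<n,\label{B1}\\
|S(r,t)|&<8\alpha^2,&&r,t\ge0,\label{B2}\\
|S(r,t)|&\le4\alpha\big(\Omega_2(r)+\Omega_2(t)\big),&&0\le r,t\le n/2.\label{B3}
\end{align}
\end{theorem}

In terms of the counts, \eqref{B2} says that $|\rC[\hat N_r,\hat N_t]-\Sigma_{rt}|<8$, where
\begin{equation}\label{Sig}
\Sigma_{rt}=\sum_k\big(1_{\{r=t\}}p_r(x_k)-p_r(x_k)p_t(x_k)\big)-n\sum_{k,l}q_kq_l\,p_r'(x_k)p_t'(x_l).
\end{equation}
Thus $\rV[\hat N_r]\sim\Sigma_{rr}$ whenever either side tends to infinity, however $r$ and the model vary. For $r,t\le n/2$, relations \eqref{B1}, \eqref{B3}, and \eqref{Om} give the general bounds of Theorem A without the condition on $q_1$. In the same range they give $|R(r)|\le C(1+r)^{3/2}$ and $|S(r,t)|\le C\alpha(1+r+t)$ with an absolute constant $C$.

\begin{corollary}\label{cor}
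For the proportion of empty boxes in an arbitrary model,
\[|R(0)|<3,\qquad |S(0,0)|<\min\{4\alpha,8\alpha^2\}.\]
\end{corollary}

The second theorem needs some notation. Let $\cP(J)$ be the set of partitions of a finite set $J$, and let $[m]=\{1,\dots,m\}$. For numbers $F_B$ indexed by nonempty sets, put
\[
F^c_J=\sum_{\pi\in\cP(J)}\mu(\pi)\prod_{B\in\pi}F_B,\qquad \mu(\pi)=(-1)^{|\pi|-1}(|\pi|-1)!.
\]
This is the unique family satisfying $F_J=\sum_{\pi\in\cP(J)}\prod_{B\in\pi}F_B^c$. If the $F_B$ are joint moments, then the $F_J^c$ are the joint cumulants, denoted by $\kappa$. Let
\[
\phi_\varepsilon(v)=e^{-v}(1+\varepsilon v)^{1/\varepsilon}=\exp\Big(\sum_{j\ge1}\frac{(-\varepsilon)^jv^{j+1}}{j+1}\Big),\qquad|\varepsilon v|<1.
\]
For $\varepsilon=1/n$, the first expression defines an entire function. Writing $v_B=\sum_{j\in B}v_j$, define symmetric polynomials $T_{d,a}(v_1,\dots,v_d)$ by the Taylor expansion
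\begin{equation}\label{T}
T_d(\varepsilon;v):=\sum_{\pi\in\cP([d])}\mu(\pi)\prod_{B\in\pi}\phi_\varepsilon(v_B)=\sum_{a\ge0}\varepsilon^aT_{d,a}(v).
\end{equation}
For instance, $T_{1,0}=1$, $T_{1,1}=-v_1^2/2$, $T_{1,2}=v_1^3/3+v_1^4/8$, and
\[
T_{2,1}=-v_1v_2,\qquad T_{2,2}=v_1v_2\big(v_1+v_2+\tfrac12(v_1^2+v_1v_2+v_2^2)\big).
\]

Fix levels $r_1,\dots,r_m\ge0$, not necessarily distinct. For $J\subseteq[m]$, let $g_J(x)$ be the joint cumulant of the indicators $1_{\{\Pi=r_j\}}$, $j\in J$, where $\Pi$ is Poisson with mean $x$. For $\sigma=\{J_1,\dots,J_d\}\in\cP([m])$, define a linear functional on polynomials by
\[
\langle v_1^{i_1}\cdots v_d^{i_d}\rangle_\sigma=\prod_{l=1}^d\rE\big[\xi^{i_l}g_{J_l}^{(i_l)}(\xi)\big],
\qquad\text{and put}\qquad
K_i=\sum_{\sigma\in\cP([m])}\alpha^{m-|\sigma|}\big\langle T_{|\sigma|,|\sigma|-1+i}\big\rangle_\sigma .
\]

\begin{theorem}\label{t2}
For $m,s\ge1$, define $R_{m,s}$ by
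\begin{equation}\label{exp}
\kappa(\hat q_{r_1},\dots,\hat q_{r_m})=\sum_{i=0}^{s-1}n^{1-m-i}K_i+n^{1-m-s}R_{m,s}.
\end{equation}
There are constants $C,C',c'>0$, depending only on $m$ and $s$, with the following properties. In every model, if $r_1+\dots+r_m\le n/2$, then
\begin{equation}\label{B4}
|R_{m,s}|\le C\alpha^{m-1}\sum_{j=1}^m\Omega_{m+2s-2}(r_j)\le C'\alpha^m\sum_{j=1}^m(1+r_j)^{s+m/2-2}.
\end{equation}
Conversely, for every sufficiently large $r$ there are models with arbitrarily large $n$ in which
\begin{equation}\label{B5}
|R_{m,s}|\ge c'\alpha^mr^{s+m/2-2}\quad\text{for }(r_1,\dots,r_m)=(r,1,\dots,1).
\end{equation}
\end{theorem}

Since $xp_r'=(r-x)p_r$ and $x^2p_r''=((x-r)^2-r)p_r$, formulas \eqref{defR} and \eqref{defS} are the cases $(m,s)=(1,2)$ and $(2,1)$ of \eqref{exp}. Some restriction on the levels is needed in \eqref{B4}. Indeed, for $N=1$ and $r_1=n$ we have $R_{1,1}\sim n$, whereas $\Omega_1(n)=O(\sqrt n)$.

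\vspace{2mm}
\noindent\textbf{Example 1.} For equiprobable boxes, Theorem~\ref{t2} with $m=s=2$ gives, uniformly in $N$,
\[
\rV[\hat N_0]=N\big(e^{-\alpha}-(1+\alpha)e^{-2\alpha}\big)+\tfrac32\alpha^2e^{-2\alpha}-\tfrac12\alpha e^{-\alpha}+O(n^{-1}).
\]
With $m=1$ and $s=3$ it gives $R(0)=\alpha^3(3\alpha-8)e^{-\alpha}/24+O(n^{-1})$. In particular, the bound $R(0)\le0$ stated in an earlier version of \cite{S} fails for fixed $\alpha>8/3$ and large $n$. This is why Theorem A quotes the revised version.

\vspace{2mm}
\noindent\textbf{Example 2.} Take $q_1=1-1/n$ and $n^2$ further boxes of probability $n^{-3}$. For $n\ge2$ we have $\hat N_n\hat N_1=0$. As $n\to\infty$, $\rE[\hat N_n]\to e^{-1}$, $\rE[\hat N_1]\to1$, and $\Sigma_{n1}\to0$. Hence the best constant in \eqref{B2} lies between $1/e$ and $8$. We do not determine it.

\section{Auxiliary results}

Lemmas \ref{Lr}--\ref{Lc} serve Theorem~\ref{t1}, and the others serve Theorem~\ref{t2}. For $0<x\le n$ write $q=x/n$ and $b_r(x)=\binom nrq^r(1-q)^{n-r}$, with $b_r=0$ for $r>n$. The argument $x$ is often omitted. Each of $p_r'$ and $b_r'$ is a difference of two probabilities, so $|p_r'|\le1$ and $|b_r'|\le1$. Also,
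\begin{equation}\label{der}
xp_r'=(r-x)p_r,\qquad x(1-q)b_r'=(r-x)b_r .
\end{equation}

\begin{lemma}\label{Lw}
We have $p_r(x)\omega_r(x)\le2x$ for all $r\ge0$ and $x\ge0$, and \eqref{Om} holds.
\end{lemma}

\begin{proof}
The first claim follows from $\sqrt r\,p_r\le rp_r\le x$ and $|x-r|p_r=x|p_r'|\le x$. For $r\ge1$ and $z=|x-r|/\sqrt r$, we have $\omega_r=\sqrt r(1+z)$ and
\[
p_r(x)=p_r(r)\exp\Big(-\int_r^x\frac{u-r}u\,du\Big)\le r^{-1/2}\exp\Big(-\frac{z^2}{2(1+z)}\Big).
\]
Hence $p_r(1+\omega_r)^{l+1}\le C_l(1+r)^{l/2}$, which is also clear for $r=0$. To gain a factor $x/(1+r)$ in the bound for $p_r\omega_r(1+\omega_r)^l$, use $p_r=xp_{r-1}/r$ and $\omega_r\le\omega_{r-1}+2$ if $r\ge1$, and $\omega_0=x$ if $r=0$. This proves the first part of \eqref{Om}. The second part follows from the first and the boundedness of $e^{-x}(1+\omega_r(x))^{l+1}$ in $x$.
\end{proof}

\begin{lemma}\label{Lr}
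Let $0\le r<n$, $M=n-r$, and $0<x\le n$. Then
\begin{gather}
|b_r-p_r|\le p_r\omega_r^2/M,\qquad b_r\le e\,(n/M)^{3/2}(1-q)p_r,\label{r1}\\
\Big|b_r-p_r-p_r\frac{r-(x-r)^2}{2n}\Big|\le\frac{p_r\omega_r^3(1+\omega_r)}{2M^2}.\label{r2}
\end{gather}
\end{lemma}

\begin{proof}
Put $y=x-r$. Then $b_r/p_r=A\Phi$, where $\Phi=e^y(1-y/M)^M$ and
\[
\ln A=\sum_{i=0}^{r-1}\ln\Big(1-\frac in\Big)+M\ln\frac Mn+r=\sum_{i=0}^{r-1}\int_0^1\ln\frac{n-i}{n-i-u}\,du .
\]
Each integrand is convex, vanishes at $0$, and is at least $u/n$. Thus $r/(2n)\le\ln A\le\frac12\ln(n/M)$, and
\[
1+\frac r{2n}\le A\le\sqrt{\frac nM}\le1+\frac r{2M},\qquad 0\le A-1-\frac r{2n}\le\frac{r^2}{2M^2}.
\]
Next, $\Phi=(1-\gamma)^M$, where $\gamma=1-e^z(1-z)\in[0,1]$ and $z=y/M\le1$. We have $\gamma\le z^2$ and $|\gamma-z^2/2|\le|z|^3/2$. For $z\le0$ this follows from $\gamma=\int_0^{|z|}ue^{-u}du$. For $0\le z\le1$ it follows from the series $\gamma=\sum_{j\ge2}(j-1)z^j/j!$, whose coefficients add up to $1$. Since $0\le\Phi-1+M\gamma\le(M\gamma)^2/2$, we get
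\[
0\le1-\Phi\le\frac{y^2}M,\qquad\Big|\Phi-1+\frac{y^2}{2M}\Big|\le\frac{|y|^3+y^4}{2M^2}.
\]
Therefore $-y^2/M\le A\Phi-1\le r/(2M)$. Together with $\Phi\le(1-z)e^z\le e(n/M)(1-q)$, this gives \eqref{r1}. Finally,
\[
A\Phi-1-\frac{r-y^2}{2n}=\Big(A-1-\frac r{2n}\Big)\Phi+\frac r{2n}(\Phi-1)+\Big(\Phi-1+\frac{y^2}{2M}\Big)-\frac{ry^2}{2nM}
\]
is at most $((r+y^2)^2+|y|^3)/(2M^2)$ in absolute value, which gives \eqref{r2}.
\end{proof}

\begin{lemma}\label{Lu}
Let $0<q<1$ and $f_r=|x-r|\,|b_r-(1-q)p_r|$. Then $|b_r-p_r|\le q$ and $f_r\le3q$ for all $r\ge0$.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{rat}
1-\frac{(x-r)^2}{n-x}\le\frac{b_r}{p_r}\le\frac1{1-q}.
\end{equation}
The upper bound is known, see \cite{DW}. For $r>n$ both bounds are trivial, because $(x-r)^2\ge n-x$. For $r\le n$ and $M=n-r$,
\[
\ln(b_r/p_r)=\sum_{i=0}^{r-1}\ln(1-i/n)+M\ln(1-q)+x .
\]
The sum is at least $\int_0^r\ln(1-u/n)du$, and for $r\ge1$ it is at most $\int_0^{r-1}\ln(1-u/n)du$. Using $1-1/u\le\ln u\le u-1$, we obtain
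\begin{align*}
\ln(b_r/p_r)&\ge M\ln\frac{n-x}M+x-r\ge-\frac{(x-r)^2}{n-x},\\
\ln((1-q)b_r/p_r)&\le(M+1)\ln\frac{n-x}{M+1}+x-r+1\le0,\qquad r\ge1,
\end{align*}
where $M\ln((n-x)/M)=0$ for $M=0$. As $b_0\le p_0$, this proves \eqref{rat}. In particular $b_j-p_j\le qb_j$ for all $j$, so that $|b_r-p_r|\le\sum_j(b_j-p_j)_+\le q$.

Both $b_j$ and $p_j$ increase up to $j=\lfloor x\rfloor$ and decrease from $j=\lceil x\rceil$ on. Hence $b_j\ge b_r$ and $p_j\ge p_r$ for the integers $j$ between $r$ and $x$, inclusive. Their distances from $x$ are $|x-r|-i$, where $0\le i\le\lfloor|x-r|\rfloor$. Comparing with $\sum b_j=\sum p_j=1$ and $\sum(j-x)^2p_j=x$, we find
\[
|x-r|b_r\le1,\qquad|x-r|p_r\le1,\qquad|x-r|^3p_r\le3x .
\]
It remains to note that by \eqref{rat},
\[
-p_r(x-r)^2/n\le(1-q)(b_r-p_r)\le b_r-(1-q)p_r\le q(b_r+p_r).\qedhere
\]
\end{proof}

The next lemma is an application of Hoeffding's orthogonal decomposition \cite{H}.

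\begin{lemma}\label{Lc}
For $k\ne l$, put $\rho_{kl}^2=q_kq_l/((1-q_k)(1-q_l))$ and
\[
E_{kl}=\rC[1_{\{Z_k=r\}},1_{\{Z_l=t\}}]+nq_kq_l\,b_r'(x_k)b_t'(x_l).
\]
Then $|E_{kl}|\le\rho_{kl}^2\min\{1/4,\sqrt{b_r(x_k)b_t(x_l)}\}$. If $n=1$, then $E_{kl}=0$.
\end{lemma}

\begin{proof}
Let $Y_i^k$ be the standardized indicator that ball $i$ falls into box $k$. The products $Y_I^k=\prod_{i\in I}Y_i^k$, $I\subseteq[n]$, form an orthonormal basis for the functions of these indicators. Moreover, $\rE[Y_I^kY_{I'}^l]=1_{\{I=I'\}}(-\rho_{kl})^{|I|}$, and $0<\rho_{kl}\le1$. Let $u_I$ and $u_I^*$ be the coefficients of $1_{\{Z_k=r\}}$ and $1_{\{Z_l=t\}}$ in the respective bases. The covariance equals $\sum_{I\ne\emptyset}(-\rho_{kl})^{|I|}u_Iu^*_I$. By symmetry and \eqref{der},
\[
u_{\{i\}}=\frac{(r-x_k)b_r(x_k)}{n\sqrt{q_k(1-q_k)}}=\sqrt{q_k(1-q_k)}\,b_r'(x_k),
\]
so $E_{kl}$ is the part of the sum with $|I|\ge2$. By the Cauchy--Schwarz inequality, $|E_{kl}|$ is at most $\rho_{kl}^2$ times the product of the standard deviations of the two indicators.
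\end{proof}

The connectivity argument in the next proof is the usual one from cluster expansions; compare the small cumulant property in \cite{DF,F}.

\begin{lemma}\label{LT}
\textup{(a)} $T_{d,0}=1_{\{d=1\}}$, and $T_d(\varepsilon;v)=1_{\{d=1\}}$ if some $v_i=0$. Moreover, $T_{d,a}=0$ for $a<d-1$.

\textup{(b)} $T_{d,a}$ has degree at most $2a$. The coefficient of $v_1^{d-1+2s}v_2\cdots v_d$ in $T_{d,d-1+s}$ is $(-1)^{d-1}(-1/2)^s/s!$.

\textup{(c)} If $Y\ge\max\{1,|v_1|,\dots,|v_d|\}$, then \eqref{T} holds for $|\varepsilon|\le(2d^2Y^2)^{-1}$, and
\[
|T_{d,a}(v)|\le C_d(2d^2Y^2)^a\prod_{i=1}^d\frac{|v_i|}Y,\qquad a\ge1 .
\]
\end{lemma}

\begin{proof}
Write $\ln\phi_\varepsilon(v_B)=\sum_{\emptyset\ne A\subseteq B}c_A$, where $c_A$ collects the monomials involving exactly the variables $v_i$, $i\in A$. The series $c_A$ does not depend on $B$, and is divisible by $\varepsilon^{\max(1,|A|-1)}\prod_{i\in A}v_i$. We have
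\[
\phi_\varepsilon(v_B)=\sum_{\mathcal H}\prod_{A\in\mathcal H}(e^{c_A}-1),
\]
where $\mathcal H$ runs over all families of nonempty subsets of $B$, viewed as hypergraphs on $B$. Splitting $\mathcal H$ into components shows that $T_d$ is the same sum restricted to connected hypergraphs on $[d]$. These satisfy $\sum_{A\in\mathcal H}(|A|-1)\ge d-1$, and for $d\ge2$ they cover every vertex. This proves (a). For $\varepsilon=1/n$, the identity extends to all $v$ by analytic continuation.

The term $\varepsilon^jv^{j+1}$ has degree $j+1\le2j$ in $v$, with equality only for $j=1$. Thus $\deg T_{d,a}\le2a$, and the terms of degree $2a$ are obtained by keeping only $c_{\{i\}}=-\varepsilon v_i^2/2$ and $c_{\{i,j\}}=-\varepsilon v_iv_j$. A term linear in each of $v_2,\dots,v_d$ can then come only from the star centred at $1$. These terms add up to $e^{-\varepsilon v_1^2/2}\prod_{j=2}^d(-\varepsilon v_1v_j)$, which proves (b).

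If all $|v_i|\le Y$ and $|\varepsilon|\le(2d^2Y^2)^{-1}$, then $|\varepsilon v_B|\le1/2$ and $|\ln\phi_\varepsilon(v_B)|\le|\varepsilon||v_B|^2\le1/2$. Hence $|T_d|\le C_d$, and Cauchy's estimate gives $|T_{d,a}|\le C_d(2d^2Y^2)^a$ on this polydisc. By (a), for $a\ge1$ the Schwarz lemma applies in each variable $v_i$, giving (c).
\end{proof}

\begin{lemma}\label{Lm}
There are absolute constants $c,\delta\in(0,1)$ with the following property. If $0\le x\le n$, $0\le r\le n/2$, and complex numbers $w,\eta$ satisfy $|w|\le r$ and $|\eta|\le\delta\sqrt n$, then
\[
|\phi_{1/n}(w-x+\eta)|\le e^{3+(1-c)(r-\re w)}.
\]
\end{lemma}

\begin{proof}
Put $u=(w-x)/n$, $\zeta=\eta/n$, $h=(r-\re w)/n\in[0,1]$, and $G(z)=|1+z|e^{-\re z}$. The left side equals $G(u+\zeta)^n$. We shall choose $c\le1/4$ and $\delta\le1/10$. For $|z|\le1/5$,
\[
\ln G(z)\le\tfrac12\big((\im z)^2-(\re z)^2\big)+\tfrac1{10}|z|^2\le\tfrac35(\im z)^2 .
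\]
Also $(\im u)^2\le2r(r-\re w)/n^2\le h$. So for $|u|\le1/10$,
\[
n\ln G(u+\zeta)\le\tfrac35n\big(\tfrac54h+5|\zeta|^2\big)\le\tfrac34nh+3 .
\]

For any $u$, with $y=1+(r-x)/n$, we have
\[
G(u)e^{-h}=|1-x/n+w/n|\,e^{1-y}\le ye^{1-y}\le1 .
\]
Equality throughout forces first $x=r\le n/2$ and then $w=r$, that is, $u=0$. The admissible triples $(x/n,r/n,w/n)$ with $|u|\ge1/10$ form a compact set not depending on $n$. By uniform continuity, for small enough $c$ and $\delta$ we have $G(u+\zeta)\le e^{h-c}\le e^{(1-c)h}$ on this set, whenever $|\zeta|\le\delta$.
\end{proof}

As in analytic de-Poissonization \cite{JS}, we extract coefficients on circles through saddle points. For $r\ge1$, let $\nu_r$ be the complex measure $\frac{r!}{2\pi}w^{-r}e^wd\theta$ on the circle $w=re^{i\theta}$, $|\theta|\le\pi$. Let $\nu_0$ be the unit mass at $w=0$.

\begin{lemma}\label{Ln}
If the boxes $k_j$, $j\in B$, are distinct and $v_j=w_j-x_{k_j}$, then
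\begin{equation}\label{n1}
\rP(Z_{k_j}=r_j,\ j\in B)=\prod_{j\in B}p_{r_j}(x_{k_j})\int\phi_{1/n}(v_B)\prod_{j\in B}\nu_{r_j}(dw_j).
\end{equation}
Moreover, for $x>0$, integers $l\ge0$, and $c$ from Lemma~\ref{Lm},
\begin{gather}
p_r(x)\int e^{u(w-x)}\nu_r(dw)=p_r((1+u)x),\label{n2}\\
\int|w-x|^le^{(1-c)(r-\re w)}|\nu_r|(dw)\le C_l\,\omega_r(x)^l.\label{n3}
\end{gather}
\end{lemma}

\begin{proof}
The generating function of $(Z_{k_j})_{j\in B}$ is $(1+\sum_jq_{k_j}(z_j-1))^n$. At $z_j=w_j/x_{k_j}$ it equals $e^{v_B}\phi_{1/n}(v_B)$, so \eqref{n1} is Cauchy's formula. The same formula gives $\int e^{uw}\nu_r(dw)=(1+u)^r$, which is \eqref{n2}. Relation \eqref{n3} is trivial for $r=0$. For $r\ge1$, since $r!\le e\sqrt r(r/e)^r$, its left side is at most
\[
\frac{e\sqrt r}{2\pi}\int_{-\pi}^\pi(|x-r|+r|\theta|)^le^{-cr(1-\cos\theta)}d\theta .
\]
Now use $1-\cos\theta\ge2\theta^2/\pi^2$ and rescale $\theta$ by $\sqrt r$.
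\end{proof}

\section{Proof of Theorem \ref{t1}}

\subsection*{Proof of (\ref{B1})}
Since $\rE[\hat q_r]=\rE[b_r(\xi)]$, it suffices to put $x=\xi$ in \eqref{r2} and take expectations.

\subsection*{Proof of (\ref{B2})}
By \eqref{Sig}, $\alpha^{-2}S(r,t)=\rC[\hat N_r,\hat N_t]-\Sigma_{rt}=D_1+D_2+D_3+D_4$, where
\begin{align*}
D_1&=\sum_k\big[1_{\{r=t\}}(b_r-p_r)-(b_rb_t-p_rp_t)\big](x_k),&
D_2&=n^{-1}\sum_kx_k^2p_r'(x_k)p_t'(x_k),\\
D_3&=n\sum_{k\ne l}q_kq_l\big(p_r'(x_k)p_t'(x_l)-b_r'(x_k)b_t'(x_l)\big),&
D_4&=\sum_{k\ne l}E_{kl}.
\end{align*}
If $N=1$, then $D_3=D_4=0$ and the bound $|b_r-p_r|\le q$ is trivial. Otherwise all $q_k<1$, and Lemma~\ref{Lu} applies.

Up to sign, a summand of $D_1$ equals $(b_r-p_r)(1-b_r-p_r)$ if $r=t$, and
\[\tfrac12(b_r-p_r)(b_t+p_t)+\tfrac12(b_t-p_t)(b_r+p_r)\]
if $r\ne t$. In both cases its absolute value is at most $q_k$, so $|D_1|\le1$.

For a Poisson variable $\Pi$ with mean $x$, we have $|xp_r'(x)|=|\rC[1_{\{\Pi=r\}},\Pi]|\le\sqrt x/2$. Hence $|D_2|\le1/4$.

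By \eqref{der}, $x(1-q)|b_r'-p_r'|=f_r$. Using $|b_r'|\le1$, $|p_t'|\le1$, and $\sum_{l\ne k}q_l=1-q_k$, we get
\begin{equation}\label{D3}
|D_3|\le\sum_k\big(f_r(x_k)+f_t(x_k)\big)\le6 .
\end{equation}

Finally, $(1-q_k)+(1-q_l)\ge1$ for $k\ne l$, so Lemma~\ref{Lc} gives
\[
|D_4|\le\frac14\sum_{k\ne l}q_kq_l\Big(\frac1{1-q_k}+\frac1{1-q_l}\Big)=\frac12 .
\]
The four bounds add up to $31/4<8$.

\subsection*{Proof of (\ref{B3})}
By Lemma~\ref{Lc} and the inequality between the arithmetic and geometric means,
\begin{equation}\label{D4}
|D_4|\le\frac12\sum_{k\ne l}q_kq_l\Big(\frac{b_r(x_k)}{(1-q_k)^2}+\frac{b_t(x_l)}{(1-q_l)^2}\Big)=\sum_k\frac{q_k(b_r(x_k)+b_t(x_k))}{2(1-q_k)}.
\end{equation}
Together with \eqref{D3} and the expressions for $D_1$ and $D_2$, this gives $\alpha^{-2}|S(r,t)|\le\sum_k(\psi_r(x_k)+\psi_t(x_k))$, where
\[
\psi_r=|b_r-p_r|+\frac{(x-r)^2p_r^2}{2n}+f_r+\frac{qb_r}{2(1-q)},
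\]
and the last two terms are absent if $N=1$. For $r\le n/2$, \eqref{r1} yields $|b_r-p_r|\le2p_r\omega_r^2/n$ and $b_r\le8(1-q)p_r$. Also $f_r\le\omega_r(|b_r-p_r|+qp_r)$ and $x\le\omega_r+\omega_r^2$. Therefore
\[
n\psi_r\le p_r\big(2\omega_r^2+\tfrac12\omega_r^2+(3\omega_r^3+\omega_r^2)+4(\omega_r+\omega_r^2)\big)\le4p_r\omega_r(1+\omega_r)^2 .
\]
Summing over $k$ gives \eqref{B3}.

\subsection*{Proof of Corollary \ref{cor}}
The maximum of $x^3(1+x)e^{-x}$ is attained at $x=(3+\sqrt{21})/2$ and is less than $6$, so \eqref{B1} gives $|R(0)|<3$. Now let $r=t=0$. By \eqref{r1}, $0\le p_0-b_0\le x^2e^{-x}/n$, and hence $nf_0\le e^{-x}\max\{x^2,x^3\}\le27e^{-3}$. It follows that
\[\alpha|D_1|\le4e^{-2},\qquad \alpha|D_2|\le e^{-2},\qquad \alpha|D_3|\le54e^{-3}.\]
If $n=1$, then $D_4=0$. If $n\ge2$, then $nq(1-q)^{n-1}\le1/2$, and \eqref{D4} gives $\alpha|D_4|\le1/2$. These constants add up to less than $4$, so $|S(0,0)|<4\alpha$. The remaining bound is \eqref{B2}.

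\section{Proof of Theorem \ref{t2}}

In this section $C$ denotes varying constants depending only on $m$ and $s$. We write $\sigma\le\tau$ if the partition $\sigma$ refines $\tau$, and put $\lambda(\sigma)=\prod_{J\in\sigma}(-1)^{|J|-1}(|J|-1)!$.

\subsection*{Proof of (\ref{B4})}
The second inequality follows from \eqref{Om}. We prove the first in four steps.

\medskip\noindent\textit{Step 1: an integral formula.}
For $B\subseteq[m]$, consider the factorial moment
\[F_B=\sum\rP(Z_{k_j}=r_j,\ j\in B),\]
the sum being taken over distinct boxes $k_j$, $j\in B$. Given an arbitrary $\mathbf k=(k_1,\dots,k_m)\in[N]^m$, let $\tau=\tau(\mathbf k)$ be the partition of $[m]$ according to equal values of $k_j$. Let $\chi_B$ be the indicator that the $k_j$, $j\in B$, are distinct. Put $v_j=w_j-x_{k_j}$ and $d\nu=\prod_j\nu_{r_j}(dw_j)$. By \eqref{n1}, the factorial cumulant is
\begin{equation}\label{Fc}
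F^c_{[m]}=\sum_{\mathbf k}\prod_{j=1}^mp_{r_j}(x_{k_j})\int U_{\mathbf k}(v)\,d\nu,\qquad
U_{\mathbf k}(v)=\sum_{\pi\in\cP([m])}\mu(\pi)\prod_{B\in\pi}\chi_B\phi_{1/n}(v_B).
\end{equation}
The sum $\sum_{\sigma\in\cP(J)}\lambda(\sigma)$ is the sum of the signs of all permutations of $J$, which equals $1_{\{|J|=1\}}$. Hence $\prod_{B\in\pi}\chi_B=\sum_{\sigma\le\pi,\,\sigma\le\tau}\lambda(\sigma)$, and
\begin{equation}\label{U}
U_{\mathbf k}(v)=\sum_{\sigma\le\tau}\lambda(\sigma)T_{|\sigma|}(1/n;v^\sigma),\qquad v^\sigma=(v_J)_{J\in\sigma}.
\end{equation}

\medskip\noindent\textit{Step 2: a pointwise expansion.}
Put
\[
\|v\|_J=\sum_{j\in J}|v_j|,\qquad Y=1+\|v\|_{[m]},\qquad\Delta=\sum_{j=1}^m(r_j-\re w_j)\ge0,\qquad a_\sigma=|\sigma|-1+s .
\]
We claim that on the support of $\nu$,
\begin{equation}\label{key}
\Big|U_{\mathbf k}(v)-\sum_{\sigma\le\tau}\lambda(\sigma)\sum_{a<a_\sigma}n^{-a}T_{|\sigma|,a}(v^\sigma)\Big|
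\le Ce^{(1-c)\Delta}\sum_{\sigma\le\tau}\Big(\frac{Y^2}n\Big)^{a_\sigma}\prod_{J\in\sigma}\frac{\|v\|_J}Y .
\end{equation}
If $4m^2Y^2\le n$, this follows from \eqref{U} and Lemma~\ref{LT}(c) by summing geometric series.

Suppose that $4m^2Y^2>n$. By Lemma~\ref{LT}(c), each term with $1\le a<a_\sigma$ is bounded by the right side of \eqref{key}. By Lemma~\ref{LT}(a) and \eqref{U}, the terms with $a=0$ add up to $U_{\mathbf k}(0)$. For the same reason, $U_{\mathbf k}(v)-U_{\mathbf k}(0)$ vanishes whenever $\|v\|_J=0$ for some $J\in\tau$. It remains to bound this difference when all $\|v\|_J>0$.

Put $L_J=\delta\sqrt n/(2m\|v\|_J)$. For each $J\in\tau$ with $L_J\ge1$, multiply all $v_j$, $j\in J$, by a complex number $z_J$ with $|z_J|\le L_J$. This changes each $v_B$ by at most $\delta\sqrt n$. If $\chi_B=1$, then
\[
\sum_{j\in B}x_{k_j}\le n,\qquad\Big|\sum_{j\in B}w_j\Big|\le\sum_{j\in B}r_j\le n/2 .
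\]
So Lemma~\ref{Lm} applies to every nonzero factor in the definition \eqref{Fc} of $U_{\mathbf k}$. As a function of the $z_J$, the difference is therefore entire, is bounded by $Ce^{(1-c)\Delta}$ on the polydisc, and vanishes when any $z_J=0$. Apply the Schwarz lemma in each variable and set all $z_J=1$. Since $L_J^{-1}>1$ for the remaining blocks, we obtain
\[
|U_{\mathbf k}(v)-U_{\mathbf k}(0)|\le Ce^{(1-c)\Delta}\prod_{J\in\tau}L_J^{-1}\le Ce^{(1-c)\Delta}\Big(\frac{Y^2}n\Big)^{|\tau|/2}\prod_{J\in\tau}\frac{\|v\|_J}Y .
\]
As $|\tau|/2\le a_\tau$ and $Y^2/n>1/(4m^2)$, this proves \eqref{key}.

\medskip\noindent\textit{Step 3: summation over the boxes.}
Insert \eqref{key} into \eqref{Fc} and sum over $\mathbf k$ for a fixed $\sigma$ with $d$ blocks. The condition $\tau(\mathbf k)\ge\sigma$ means that each block of $\sigma$ chooses one box, freely of the other blocks.

The error term is $Cn^{1-d-s}e^{(1-c)\Delta}$ times $Y^{d+2s-2}\prod_J\|v\|_J$, which is a polynomial in the $|v_j|$ with nonnegative coefficients. By \eqref{n3}, with $\bar\omega_j=\omega_{r_j}(x_{k_j})$, its contribution is at most
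\[
Cn^{1-d-s}\sum_{\mathbf k:\,\tau(\mathbf k)\ge\sigma}\big(1+\max_j\bar\omega_j\big)^{d+2s-2}\prod_{J\in\sigma}\Big(\max_{j\in J}\bar\omega_j\prod_{j\in J}p_{r_j}(x_{k_j})\Big).
\]
In each block keep only one Poisson factor, one for which $\bar\omega_j$ is largest, and bound the others by $1$. Split the sum according to the first index $j$ attaining the overall maximum. The block containing $j$, summed over its box, contributes at most $N\Omega_{m+2s-2}(r_j)$. By Lemma~\ref{Lw}, each of the other $d-1$ blocks contributes at most $\sum_k2x_k=2n$. Thus the total error is at most $C\mathcal E$, where
\[\mathcal E=Nn^{-s}\sum_{j=1}^m\Omega_{m+2s-2}(r_j).\]

For the main terms, put $g_J^*=\prod_{j\in J}p_{r_j}$. Multiplying \eqref{n2} over $j\in J$ and differentiating at $u=0$, we get $g_J^*(x)\int v_J^i\,d\nu=x^i(g_J^*)^{(i)}(x)$ when the box of $J$ has load $x$. Define $\langle\cdot\rangle_\sigma^*$ as $\langle\cdot\rangle_\sigma$, with $g_J^*$ in place of $g_J$. Since $T_{d,a}=0$ for $a<d-1$, we arrive at
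\begin{equation}\label{fac}
\Big|F^c_{[m]}-\sum_{\sigma\in\cP([m])}\lambda(\sigma)N^{|\sigma|}\sum_{i=0}^{s-1}n^{1-|\sigma|-i}\big\langle T_{|\sigma|,|\sigma|-1+i}\big\rangle_\sigma^*\Big|\le C\mathcal E .
\end{equation}

\medskip\noindent\textit{Step 4: ordinary cumulants.}
Call a partition $\rho$ \textit{admissible} if $r_j$ takes a constant value $r(I)$ on each block $I\in\rho$. Let $F[\rho]$ and $F^c[\rho]$ be the factorial moment and the factorial cumulant for the levels $(r(I))_{I\in\rho}$. Grouping coinciding boxes, we have
\[
\rE\Big[\prod_{j\in B}\hat N_{r_j}\Big]=\sum_{\rho\in\cP(B)\text{ adm.}}F[\rho]=\sum_{\pi\in\cP(B)}\ \prod_{J\in\pi}\ \sum_{\rho\in\cP(J)\text{ adm.}}F^c[\rho].
\]
Hence $\kappa(\hat N_{r_1},\dots,\hat N_{r_m})$ is the sum of $F^c[\rho]$ over the admissible $\rho\in\cP([m])$. Apply \eqref{fac} to each term. Since $\Omega_l$ increases with $l$, the errors add up to at most $C\mathcal E$.

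Choosing $\rho$ together with a partition of its set of blocks is the same as choosing $\sigma\in\cP([m])$ together with an admissible $\rho_J\in\cP(J)$ for each $J\in\sigma$. Under this correspondence the coefficient $\lambda$ becomes $\prod_J\mu(\rho_J)$. By the definition of a cumulant,
\begin{equation}\label{g}
g_J=\sum_{\rho_J\in\cP(J)\text{ adm.}}\mu(\rho_J)\prod_{I\in\rho_J}p_{r(I)} .
\end{equation}
So the main terms add up to
\[\sum_{\sigma\in\cP([m])} N^{|\sigma|}\sum_{i=0}^{s-1}n^{1-|\sigma|-i}\big\langle T_{|\sigma|,|\sigma|-1+i}\big\rangle_\sigma=N^m\sum_{i=0}^{s-1}n^{1-m-i}K_i.\]
Dividing by $N^m$ and using $N^{1-m}n^{-s}=\alpha^{m-1}n^{1-m-s}$, we obtain \eqref{B4}.

\subsection*{Proof of (\ref{B5})}
Let $i_*=m-1+2s$, and let $\varphi$ be the standard normal density. Fix a real $z$ with $\varphi^{(i_*)}(z)\ne0$, and put $x=\lfloor r+z\sqrt r\rfloor$ for large $r$. For $n$ divisible by $2x$, take $n/(2x)$ boxes of load $x$ and $n^2/2$ boxes of load $1/n$.

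First let $n\to\infty$ with $r$ fixed. Since $R_{m,s}=K_s+n^{-1}R_{m,s+1}$, relation \eqref{B4} gives
\[
\alpha^{-m}R_{m,s}=\sum_{\sigma\in\cP([m])}\alpha^{-|\sigma|}\big\langle T_{|\sigma|,|\sigma|-1+s}\big\rangle_\sigma+o(1).
\]
By Lemma~\ref{LT}(a), every variable occurs in every monomial here with an exponent $i\ge1$. The corresponding block $J$ contributes the factor
\[
\alpha^{-1}\rE\big[\xi^ig_J^{(i)}(\xi)\big]\to\tfrac12x^{i-1}g_J^{(i)}(x)+\tfrac121_{\{i=1\}}g_J'(0).
\]
Thus $\alpha^{-m}R_{m,s}$ has a limit $\ell(r)$.

Now let $r\to\infty$. By \eqref{g}, $g_J'(0)=1$ if $1\notin J$, and $g_J'(0)=0$ if $1\in J$. If $J\ne\{1\}$, then every term of $g_J$ contains a factor $p_1$. As $|p_r^{(i)}|\le2^i$, it follows that $g_J^{(i)}(x)$ is exponentially small in $r$. For $J=\{1\}$, Stirling's formula gives $\sqrt r\,p_r(r+u\sqrt r)\to\varphi(u)$ locally uniformly in complex $u$, and therefore
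\[
x^{i-1}p_r^{(i)}(x)=r^{(i-3)/2}\big(\varphi^{(i)}(z)+o(1)\big).
\]
Up to exponentially small terms, $\ell(r)$ thus comes from the partitions having $J_1=\{1\}$ as a block and the monomials $v_1^iv_2\cdots v_d$, where $d=|\sigma|$. By Lemma~\ref{LT}(b), $i\le d-1+2s$, so $i=i_*$ occurs only for the partition into singletons. We conclude that
\[
\ell(r)\sim\frac{(-1)^{m-1+s}}{2^{m+s}s!}\,\varphi^{(i_*)}(z)\,r^{s+m/2-2}.
\]
This gives \eqref{B5}, and Theorem~\ref{t2} is proved.

\begin{thebibliography}{99}

\bibitem{BG} A.~D.~Barbour and A.~V.~Gnedin. Small counts in the infinite occupancy scheme. \emph{Electron. J. Probab.} 14, 2009.

\bibitem{BHJ} A.~D.~Barbour, L.~Holst, and S.~Janson. \emph{Poisson Approximation}. Oxford University Press, 1992.

\bibitem{DF} M.~Do{\l}\c{e}ga and V.~F\'eray. Cumulants of Jack symmetric functions and $b$-conjecture. arXiv:1601.01501, 2016.

\bibitem{DW} L.~D\"umbgen and J.~A.~Wellner. The density ratio of Poisson binomial versus Poisson distributions. arXiv:1910.03444, 2019.

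\bibitem{F} V.~F\'eray. Weighted dependency graphs. \emph{Electron. J. Probab.} 23, 2018.

\bibitem{H} W.~Hoeffding. A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.} 19:293--325, 1948.

\bibitem{HJ} H.-K.~Hwang and S.~Janson. Local limit theorems for finite and infinite urn models. \emph{Ann. Probab.} 36:992--1022, 2008.

\bibitem{JS} P.~Jacquet and W.~Szpankowski. Analytical depoissonization and its applications. \emph{Theoret. Comput. Sci.} 201:1--62, 1998.

\bibitem{KSC} V.~F.~Kolchin, B.~A.~Sevast'yanov, and V.~P.~Chistyakov. \emph{Random Allocations}. Winston \& Sons, Washington, DC, 1978.

\bibitem{M} S.~M.~Mirakhmedov. Asymptotic approximation for a certain class of statistics associated with generalized urn models. arXiv:2611.30478, 2026.

\bibitem{S} S.~Sagitov. The multinomial allocation model and the random box load. arXiv:2604.15152, 2026.

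\bibitem{ZH} V.~Zacharovas and H.-K.~Hwang. A Charlier--Parseval approach to Poisson approximation and its applications. arXiv:0810.4756, 2008.

\end{thebibliography}
\end{document}
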